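# A Short Proof of the Kramer–Liang–Shamai Outer Bound for Broadcast Channels with Dependent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the Kramer–Liang–Shamai outer bound on the admissible source region for finite-alphabet memoryless sources and broadcast channels. As in the original proof, the bounds hold up to an arbitrarily small slack. All four bounds on the joint source entropy follow from one three-line cancellation.**

## I. Introduction

Let $(S,T)$ be a memoryless source and let $P_{YZ|X}(\cdot)$ be a memoryless broadcast channel (BC), with all alphabets finite. An encoder maps $(S^m,T^m)$ to $X^n$. Receiver 1 estimates $S^m$ from $Y^n$ with error probability $P_{e1}$, and receiver 2 estimates $T^m$ from $Z^n$ with error probability $P_{e2}$. The source is *admissible* at bandwidth expansion $R$ if both probabilities can be made arbitrarily small by arbitrarily long codes with $n/m=R$. We write $K=f(S)=g(T)$ for the Gács–Körner common part.

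Han and Costa [1] gave sufficient conditions for admissibility (see [2] for a correction). Kramer, Liang, and Shamai [3] gave necessary conditions by extending a bound for independent messages [4]. Most of their proof concerns four bounds on $H(ST)$. These are obtained in two pairs by two different computations [3, eqs. (56)–(91)]. One uses a telescoping identity for mutual information, and the other uses the Csiszár sum identity twice.

Gohari and Anantharam [5] and Khezeli and Chen [6] developed other outer bounds for this problem, and [7] reproves the bound of [4] by a potential function method. The bounds in [5], [6] do not require their auxiliary random variables to be distributed as source blocks, whereas the bound in [3] does (see [6, Sec. I]). We know of no proof of that bound, in its stated form, other than the original one.

This paper replaces both computations of [3] by one observation. When a block entropy is replaced by its single-letter counterpart, the error is *the same for the two receivers*. If the sources are revealed in stages, the intermediate errors therefore cancel, whichever receiver is used at each stage.

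The auxiliary random variables are those of [3], [4]. The equality of the errors (Lemma 1) is an entropy form of the sum identity of Csiszár, Körner, and Marton [8], [9, Lemma 7], and proving such identities by telescoping is a known device (see [10]). We include its one-step proof. Our contribution is the way it is used: the sums over time are disposed of once, and a single inequality yields both kinds of bound on $H(ST)$. Only Fano's inequality and basic properties of entropy are assumed.

## II. The Outer Bound on the Admissible Source Region

The bound is stated in terms of Markov chains

$$\widetilde K\widetilde S\widetilde TUV-X-YZ \tag{1}$$

in which $P_{YZ|X}(\cdot)$ is the given BC and $(\widetilde K,\widetilde S,\widetilde T)$ is distributed as $(K^m,S^m,T^m)$ for some $m$.

*Theorem 1 ([3, Thm. 1]):* Suppose $(S,T)$ is admissible at bandwidth expansion $R$. For every $\epsilon>0$ there is a Markov chain (1) such that

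$$H(K)/R-\epsilon\le\min\{I(\widetilde K;Y|U),\,I(\widetilde K;Z|V)\} \tag{2}$$

$$H(S)/R-\epsilon\le I(\widetilde S;Y|U) \tag{3}$$

$$H(T)/R-\epsilon\le I(\widetilde T;Z|V) \tag{4}$$

$$H(ST)/R-\epsilon\le I(\widetilde S;Y|\widetilde TUV)+I(\widetilde TU;Z|V) \tag{5}$$

$$H(ST)/R-\epsilon\le I(\widetilde T;Z|\widetilde SUV)+I(\widetilde SV;Y|U) \tag{6}$$

$$H(ST)/R-\epsilon\le I(\widetilde KUV;Y)+I(\widetilde S;Y|\widetilde TUV)+I(\widetilde T;Z|\widetilde KUV) \tag{7}$$

$$H(ST)/R-\epsilon\le I(\widetilde KUV;Z)+I(\widetilde T;Z|\widetilde SUV)+I(\widetilde S;Y|\widetilde KUV). \tag{8}$$

*Remark 1:* The slack $\epsilon$ is not printed in [3, Thm. 1], but the statement above is the one proved there. The final inequalities of [3, Sec. IV] carry vanishing Fano terms, and their auxiliary random variables change with the block length. Neither proof produces one chain with $\epsilon=0$. The same closure is understood in [4], as pointed out in [11, Remark 1].

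*Remark 2:* It is also noted in [3] that $X$ can be taken to be a function of $(\widetilde S,\widetilde T)$. The choice of $X$ made there, and here, depends on a time index as well. Sec. IV-C removes this dependence.

## III. Examples

We recall two uses of the bound from [3], both with $R=1$. Neither is needed for the proof.

### A. Independent Messages

Let $S=(M_0,M_1)$ and $T=(M_0,M_2)$, where $M_0,M_1,M_2$ are independent with entropies $R_0,R_1,R_2$. Then $K=M_0$, and the entropies in (2)–(8) become $R_0$, $R_0+R_1$, $R_0+R_2$, and $R_0+R_1+R_2$. This gives seven of the rate constraints of [4].

### B. More Capable BCs

Suppose $I(X;Z)\le I(X;Y)$ for every input distribution, and put $W=(\widetilde T,U,V)$. By data processing, (4)–(6) imply

$$H(T)-\epsilon\le I(W;Z) \tag{9}$$

$$H(ST)-\epsilon\le I(X;Y|W)+I(W;Z) \tag{10}$$

$$H(ST)-\epsilon\le I(X;Z|\widetilde SUV)+I(\widetilde SUV;Y)\le I(X;Y). \tag{11}$$

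The last step applies the hypothesis for each value of $\widetilde SUV$. Up to $\epsilon$, these are the converse bounds of [3, Thm. 4].

## IV. Proof of Theorem 1

### A. The Bounds (2)–(4)

Let $(\widetilde K,\widetilde S,\widetilde T)=(K^m,S^m,T^m)$. By admissibility and Fano's inequality, there is a code with

$$H(\widetilde S|Y^n)\le n\epsilon/3,\qquad H(\widetilde T|Z^n)\le n\epsilon/3. \tag{12}$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sources and channel variables, and set

$$U=(J,Y^{J-1}),\qquad V=(J,Z_{J+1}^n),\qquad (X,Y,Z)=(X_J,Y_J,Z_J) \tag{13}$$

where $Y^0$ and $Z_{n+1}^n$ are empty. The chain (1) holds because the BC is memoryless and has no feedback. For any function $B$ of $(\widetilde S,\widetilde T)$, the chain rule gives

$$H(Y^n|B)=nH(Y|BU),\qquad H(Z^n|B)=nH(Z|BV). \tag{14}$$

By (12) and (14), for $B=\widetilde K$ or $\widetilde S$ we have $nI(B;Y|U)=I(B;Y^n)\ge H(B)-n\epsilon$. For $B=\widetilde K$ or $\widetilde T$ we have $nI(B;Z|V)=I(B;Z^n)\ge H(B)-n\epsilon$. Dividing by $n=mR$ gives (2)–(4).

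### B. The Bounds (5)–(8)

*Lemma 1:* For any function $B$ of $(\widetilde S,\widetilde T)$,

$$H(Y^n|B)-nH(Y|BUV)=H(Z^n|B)-nH(Z|BUV). \tag{15}$$

*Proof:* The strings $Y^iZ_{i+1}^n$ and $Y^{i-1}Z_i^n$ differ only in position $i$, so

$$H(Y^iZ_{i+1}^n|B)-H(Y^{i-1}Z_i^n|B)=H(Y_i|BY^{i-1}Z_{i+1}^n)-H(Z_i|BY^{i-1}Z_{i+1}^n).$$

Sum over $i$. The left side telescopes to $H(Y^n|B)-H(Z^n|B)$, and the right side becomes $nH(Y|BUV)-nH(Z|BUV)$. ■

Let $D(B)$ be the common value in (15), and write $D(\emptyset)$ when $B$ is constant. By (14),

$$D(B)=nI(V;Y|BU)=nI(U;Z|BV)\ge0. \tag{16}$$

Now let $L$ be either a constant or $\widetilde K$, so that $L$ is a function of $\widetilde S$ and also of $\widetilde T$. We reveal $L$, then $\widetilde T$, then $\widetilde S$. Writing each mutual information as a difference of two output entropies, the definition of $D$ gives

$$\begin{aligned}
I(L;Y^n)&=nI(L;Y|UV)+D(\emptyset)-D(L)\\
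I(\widetilde T;Z^n|L)&=nI(\widetilde T;Z|LUV)+D(L)-D(\widetilde T)\\
I(\widetilde S;Y^n|\widetilde T)&=nI(\widetilde S;Y|\widetilde TUV)+D(\widetilde T)-D(\widetilde S\widetilde T).
\end{aligned} \tag{17}$$

By (12), the left sides are within $n\epsilon/3$ of $H(L)$, $H(\widetilde T|L)$, and $H(\widetilde S|\widetilde T)$, respectively. These three entropies sum to $mH(ST)$. On adding the right sides, $D(L)$ and $D(\widetilde T)$ cancel. Since $D(\widetilde S\widetilde T)\ge0$, we obtain

$$H(ST)/R-\epsilon\le D(\emptyset)/n+I(L;Y|UV)+I(\widetilde T;Z|LUV)+I(\widetilde S;Y|\widetilde TUV). \tag{18}$$

The two choices of $L$ give the two kinds of bound.

- For constant $L$, use $D(\emptyset)/n=I(U;Z|V)$. The first three terms on the right of (18) sum to $I(\widetilde TU;Z|V)$, which gives (5).
- For $L=\widetilde K$, use $D(\emptyset)/n=I(V;Y|U)$. The first two terms sum to $I(\widetilde KV;Y|U)\le I(\widetilde KUV;Y)$, which gives (7).

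The relations (12) and (14)–(16) are unchanged when $(\widetilde S,Y^n,Y,U)$ is exchanged with $(\widetilde T,Z^n,Z,V)$. This exchange turns (5) and (7) into (6) and (8), and Theorem 1 is proved. ■

*Remark 3:* The proof allows the first terms on the right of (7) and (8) to be lowered to $I(\widetilde KV;Y|U)$ and $I(\widetilde KU;Z|V)$. For independent messages, this form appears in [11, Bound 1], where it is credited to Gohari and Anantharam.

*Remark 4:* The cancellation in (17) works for any number of stages and any assignment of receivers to stages. Sums of this alternating kind are also bounded in [6, Lemma 1].

### C. Deterministic Inputs

We finish by verifying the side claim in Remark 2. If $H(ST)=0$, take $U,V,X$ constant. Otherwise, keep the code fixed and let $E$ consist of $k$ further source pairs. The largest probability of a value of $E$ tends to zero as $k\to\infty$. Hence we may take $J$ in (13) to be a function of $E$ whose distribution tends to the uniform one. The right sides of (2)–(8) are continuous in the distribution of $J$, so for large $k$ the bounds hold with slack $2\epsilon$.

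Now extend $\widetilde K,\widetilde S,\widetilde T$ by the $k$ new symbols, and adjoin $E$ to both $U$ and $V$. Given $J$, the variable $E$ is independent of $(S^m,T^m,X^n,Y^n,Z^n)$. Thus (1) still holds, and every entropy of $Y$ or $Z$ whose conditioning includes $U$ or $V$ is unchanged. The right sides of (2)–(8) are combinations of these entropies with $H(Y)$ and $H(Z)$, so they too are unchanged. The input $X=X_J$ is now a function of $(\widetilde S,\widetilde T)$, and $\epsilon$ was arbitrary.
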